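\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.28in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Enc}{\mathcal{E}}
\newcommand{\ph}[1]{\langle #1,s\rangle}
\newcommand{\task}{\mathbf{i}}

\title{Pseudorandomness of Direct Compositions:\\
Average-Case Hardness of Learning to Compose Random Bijections}
\author{Claude}
\date{Autonomous unpublished manuscript}

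\begin{document}
\maketitle
\vspace*{-4em}

\begin{abstract}
Transformers trained on compositions of bijections generalize when they see the intermediate outputs, and fail when they see only the final one. We ask whether any efficient learner can avoid this failure when the bijections are uniformly random, the training compositions are uniformly random, and the labels are noiseless. We prove that:
\begin{enumerate*}[label=(\arabic*)]
\item any algorithm that distinguishes the complete input--output tables of random compositions from independent random permutations of the same signs also recovers the key in circular learning with errors, the problem underlying lattice-based fully homomorphic encryption;
\item if key recovery in dimension $D$ needs time $2^{D^{0.9}}$, then with $N$ positions, $N$ functions per position and $(\log N)^{3/4}$ tokens, no polynomial-time learner beats guessing by an inverse polynomial; and
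\item polynomially many samples suffice for the same task if the learner has either the intermediate outputs or unlimited time.
\end{enumerate*}
The proof rests on an identity among six permutations that cancels a noise term exactly, although the noise takes many more values than there are tokens.
\end{abstract}

\section{Introduction}

Whether a model learns a multi-step computation often depends on whether the steps appear in its training data \citep{nye}. \citet{ramesh} isolate this effect in a synthetic task. A prompt names $L$ bijections from a fixed library, and the model must apply them in turn to a few data tokens. In the \emph{step-by-step} format, which includes every intermediate output, training on 100 of the 3125 possible compositions is enough to learn the rest. In the \emph{direct} format, which includes only the final output, training on 2000 is not.

Their analysis leaves this gap unexplained. They construct a Transformer that solves the direct task, and their coupon-collector model predicts only a factor of $L$ between the data requirements of the two formats. They suggest, by analogy with finding generators of a group, that recovering the library from its compositions is computationally hard.

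A worst-case lower bound would give little support to this suggestion, because the task involves no adversarial choice of functions or prompts. Randomness can also make such problems easy. Automata are hard to learn from uniform inputs in the worst case \citep{daniely}, yet binary automata with independent random transitions are learnable in polynomial time \citep{cheng}. We therefore ask: \textit{can any efficient algorithm learn to compose random bijections from random direct examples?} Under a quantitative form of an established cryptographic assumption, the answer is no. Our contributions are as follows.

\begin{itemize}[leftmargin=16pt,itemsep=3pt,topsep=3pt]
\item \textbf{Random compositions are pseudorandom.} We reduce key recovery for circular learning with errors (LWE) to detecting any structure in direct-format data beyond the signs of the permutations (Theorem~\ref{thm:main}). The library and the compositions are uniformly random, and each training composition is revealed on \emph{every} input. The exception for signs is necessary.

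\item \textbf{The two formats are separated for all efficient learners.} On the same random library, step-by-step data can be learned by filling in a table, whereas direct data leaves every polynomial-time learner at chance (Corollary~\ref{cor:learn} and Proposition~\ref{prop:easy}). This holds for every architecture and optimizer.

\item \textbf{Exact noise cancellation with bijections.} LWE is noisy, and a bijection cannot round noise away. We show how to steer a long random product of permutations exactly to a chosen value using only noisy controls, while keeping its factors uniformly distributed (Section~\ref{ss:mechanism}).
\end{itemize}

\section{Related Work}

\paragraph{Learning with and without intermediate outputs.}
\citet{wies} and \citet{joshi} prove that intermediate supervision can make a hard problem tractable. Their hard targets are designed to compute parities or cryptographic functions. Closer to our setting, \citet{wang} prove a statistical query lower bound for interleaved products of hidden and visible permutations. \citet{giapitzakis} prove one for semiautomata built from random transpositions, under uniform words and start states. These bounds are unconditional, but they apply to a restricted class of algorithms. Similar bounds hold for parities, which Gaussian elimination learns. Our bound is conditional and applies to all algorithms.

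\paragraph{Learning automata.}
Automata are cryptographically hard to learn when both the target and the input distribution are adversarial \citep{kearns}. \citet{daniely} obtain hardness under uniform inputs from local pseudorandom generators, and \citet{boneh} obtain hardness for width-three branching programs from a new conjecture. The targets in these results are specially constructed. For random targets, \citet{angluin} give statistical query bounds under adversarial input distributions, and they and \citet{fish} ask about uniform inputs. \citet{cheng} gives a polynomial-time learner when the two letters act as random \emph{functions}, using the fact that trajectories merge. Trajectories never merge under permutations. To our knowledge, ours is the first reduction from an established cryptographic problem to learning uniformly random permutation automata from uniform words.

\paragraph{Tools from cryptography.}
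Lemma~\ref{lem:sampler} assembles known techniques, and we prove it only to fix the parameters. These techniques are bootstrapping \citep{gentry}, key and modulus switching \citep{bv11}, evaluation of branching programs with additive error growth \citep{gsw,bv14,ap}, and the ciphertext sanitization of \citet{ducas}. That circular security and homomorphic evaluation yield encryptions of arbitrary functions of the key is also known \citep{barak}. \citet{ap} represent residues as cyclic permutations, and \citet{vardi} splits an LWE inner product into blocks to prove distribution-free hardness of learning juntas. We use both ideas. Lemma~\ref{lem:decode} is a commutator construction in the style of \citet{barrington}. The new ingredients are the cancellation identity, its conversion into an exact switch, and the embedding into a uniformly random library.

\section{Formalizing random compositions}

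The vocabulary of data tokens is $\{0,\dots,n-1\}$. We write $\Sym(n)$ for its permutations and $\Alt(n)$ for the even ones. Products act from right to left, and logarithms are natural unless marked. Algorithms are randomized, may be non-uniform, and can sample uniformly from finite sets. Distance between distributions means total variation distance.

\begin{definition}[\textbf{Random library}]
A \emph{pool} is a list $(F_0,\dots,F_N)$ in which $F_0=\id$ and the other entries are independent and uniform in $\Sym(n)$. An \emph{in-order} library has an independent pool $(F^{(l)}_0,\dots,F^{(l)}_N)$ for each position $l\in[L]$. An \emph{out-of-order} library uses one pool at all positions. A \emph{task} is a sequence $\task\in\{0,\dots,N\}^L$, and its \emph{table} is the permutation
\[
F_\task=F^{(L)}_{i_L}\circ\cdots\circ F^{(1)}_{i_1}.
\]
\end{definition}

All our results hold for both kinds of library. We include the identity to match \citet{ramesh}, and the proofs also work without it. Without it, an out-of-order library is a uniformly random permutation semiautomaton with $n$ states and $N$ letters.

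A direct-format example consists of a task, some data tokens, and their images under $F_\task$. We give the learner the whole table, which amounts to unlimited examples for each training task. One feature of the table is always learnable: its sign is the product of the signs of the chosen entries, so it satisfies linear equations over $\mathbb F_2$. We compare the data with a version that keeps only this feature.

\begin{definition}[\textbf{Real vs.\ scrambled data}]
Draw a random library and $m$ independent uniform tasks. The \emph{real} data set consists of the $m$ pairs $(\task,F_\task)$. The \emph{scrambled} data set replaces each table, independently, by a uniformly random permutation of the same sign. The \emph{advantage} of an algorithm is the absolute difference between its acceptance probabilities on the two data sets.
\end{definition}

\subsection{The cryptographic problem}

We use LWE \citep{regev} with a binary secret and a polynomial modulus. For a secret $s\in\{0,1\}^D$, put $s_0=1$. The \emph{phase} of a vector $c=(c_0,\dots,c_D)$ over any ring $\Z_p$ is $\ph{c}=\sum_{j=0}^Dc_js_j\in\Z_p$.

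\begin{definition}[\textbf{Circular LWE}]
Let $q=D^{10}$, and let $\chi$ be a distribution on the integers in $[-D,D]$. An \emph{encryption} of $\mu\in\Z_q$ is a vector $c\in\Z_q^{D+1}$ with uniform $c_1,\dots,c_D$ and phase $\mu+e$, where $e\sim\chi$ is drawn independently. An \emph{evaluation key} consists of an encryption $\mathsf{ek}_{i,j,b}$ of $2^bs_is_j$ for all $0\le i,j\le D$ and $0\le b<\lceil\log_2q\rceil$. The problem is to find $s$, given an evaluation key and fresh encryptions of zero on request.
\end{definition}

\begin{assumption}[\textbf{Hardness with exponent $\alpha$}]\label{ass}
For all large $D$ there is a $\chi$ such that no algorithm running in time $2^{D^\alpha}$ finds a uniformly random $s$ with probability at least $1/2$.
\end{assumption}

The usual choice of $\chi$ is a truncated discrete Gaussian of width about $\sqrt D$. LWE-based homomorphic encryption publishes evaluation keys of this kind in order to evaluate circuits of unbounded depth, and \citet{mv} survey the corresponding assumptions. Assumption~\ref{ass} is not known to follow from plain LWE. We know of no attack that benefits from the evaluation key. The fastest attack we know for these parameters takes time $2^{\Theta(D/\log\log D)}$ \citep{kirchner}, which is consistent with every $\alpha<1$. We need some $\alpha>5/6$.

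\section{Results}

We address three questions.
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item What can an efficient algorithm extract from direct-format data?
\item Is the gap between the two formats statistical or computational?
\item How can a noisy lattice problem be embedded in noiseless random data?
\end{enumerate}

\subsection{Direct compositions are pseudorandom}

Throughout, we set
\[
A=\lfloor\sqrt n/12\rfloor,\qquad D=\lfloor A^3/3\rfloor=\Theta(n^{3/2}).
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all large $n$. Let
\[
N,L\ \ge\ \exp\bigl(n^{5/4}\log^5n\bigr)\qquad\text{and}\qquad NL\le T\le2^D.
\]
Suppose that an algorithm running in time $T$ on $m\le T$ samples distinguishes real from scrambled data with advantage at least $1/T$. Then an algorithm running in time $T^C$ solves circular LWE in dimension $D$ with probability at least $0.9$. It does so for every secret, every $\chi$, and every value of the evaluation key.
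\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The theorem is an unconditional reduction. Assumption~\ref{ass} turns it into a lower bound.

\begin{corollary}\label{cor:learn}
Suppose Assumption~\ref{ass} holds for some $\alpha\in(5/6,1)$, and fix $\theta$ with $2/(3\alpha)<\theta<4/5$. Let $L=N$ and $n=\lceil(\log N)^\theta\rceil$. For every constant $c$ and all large $N$:
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item no algorithm running in time $N^c$ distinguishes real from scrambled data with advantage $N^{-c}$;
\item no algorithm running in time $N^c$, given real data, a fresh uniform task $\task$ and a uniform token $x$, outputs $F_\task(x)$ with probability $1/n+N^{-c}$ or more.
\end{enumerate}
For example, one can take $\alpha=0.9$ and $\theta=3/4$.
\end{corollary}
\begin{proof}
Since $\theta<4/5$, we have $n^{5/4}\log^5n=o(\log N)$. Since $3\alpha\theta/2>1$, we have $D^\alpha=\omega(\log N)$. Thus Theorem~\ref{thm:main} applies with $T=N^{c+2}$, and $T^C\le2^{D^\alpha}$. This proves (a).

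For (b), take one extra sample, run the predictor on its task, and accept if the prediction matches its table. On scrambled data that table is uniform on a coset of $\Alt(n)$, given everything the predictor sees. As $\Alt(n)$ is transitive, the test accepts with probability exactly $1/n$. Now apply (a) with a larger constant.
\end{proof}

\textbf{Under Assumption~\ref{ass}, any model trained and evaluated in polynomial time therefore remains at chance on new compositions}, even if it fits every training table perfectly.

\subsection{Direct vs.\ step-by-step learning}

Two elementary bounds show that the obstacle is computational and that intermediate outputs remove it.

\begin{proposition}\label{prop:easy}
Fix any library. Each statement below holds with probability at least $1-\delta$ over independent uniform tasks.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item The whole library can be read off from $m\ge(N+1)n\log(NLn/\delta)$ step-by-step examples, each with one uniform data token.
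\item Given $m\ge(NL\log n!+\log(1/\delta))/\varepsilon$ tables, every library consistent with them gives the correct table on at least a $1-\varepsilon$ fraction of tasks.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The token entering position $l$ is uniform and independent of $i_l$. Each example therefore shows a given value $F^{(l)}_i(x)$ with probability at least $1/((N+1)n)$. Take a union bound over at most $NLn$ unknown values. (b) A library with error above $\varepsilon$ is consistent with probability at most $e^{-\varepsilon m}$, and there are at most $(n!)^{NL}$ libraries.
\end{proof}

\subsection{The mechanism behind the reduction}\label{ss:mechanism}

\textbf{Choosing the answer first.} The reduction defines each library entry as a known random permutation times a permutation that depends on $s$. The library is then exactly uniform, but the reduction cannot compute the table of a given task. It instead draws a table $y$ first, and edits some short windows of a random task so that $y$ becomes correct. The evaluation key lets it produce vectors whose phase is close to any efficiently computable function of $s$. It writes such a vector $c$ into a task as $\ell$ consecutive entries with product $\gamma^{\ph c}$, for a fixed permutation $\gamma$. Each entry carries about $D/\ell$ coordinates of $c$.

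\paragraph{Why is the noise an obstacle?} The phase has an unpredictable error with about $D$ possible values. If this error moves a token, no fixed bijection can merge the possible outcomes. Nor is there room to store the error in the token. The edited windows must be of a kind that occurs in a random task by chance, which requires $\log L$ to be roughly $\ell n$. For the reduction to be faster than exhaustive search, $n$ must then be much smaller than $D$.

\textbf{Cancelling the noise on one token.} Lemma~\ref{lem:six} constructs permutations of $O(A^2)$ points for which
\[
\pi_6\gamma_6^e\cdots\pi_2\gamma_2^e\,\pi_1\gamma_1^e(0)
\]
is the same point for all $0\le e<A^3$. The orders of the $\gamma_j$ are pairwise coprime. By the Chinese remainder theorem, the six factors read \emph{independent} parts of a uniform vector, so using the same error six times creates no repetition in the task. This gives $D\approx n^{3/2}$. Balancing $\log N\approx D/\ell$ against $\log L\approx\ell n$ gives the exponent $5/4$.

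\textbf{From one token to the whole table.} The identity lets us route a few tokens exactly, but it scrambles the others. We make all these routing moves first. Their scrambling is then a fixed function of $s$, which later homomorphic computations can take into account. The routing sets up a small program that reads one last vector many times and cancels its error on \emph{all} tokens. Each prepared window thus becomes a switch that applies either the identity or a $3$-cycle. With high probability, $n^4$ such switches can steer the product to the chosen table.

\section{Conclusion}

Under Assumption~\ref{ass}, we have confirmed an asymptotic form of the suggestion of \citet{ramesh}: recovering capabilities from their direct compositions is computationally hard. The hardness holds for a random library, and it extends to detecting any structure beyond signs.

The theorem needs $N$ and $L$ to be large compared with $n$. It does not explain failures at experimental sizes such as $n=10$ and $L=5$, and it leaves open the cases of a constant vocabulary or a constant pool size. It also relies on the training tasks being random, since tasks with a single non-identity entry reveal the library at once. Finally, we do not know whether plain LWE would suffice in place of circular LWE.

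\appendix

\section{Constructing an Exact Switch}

In both appendices $n$ is large, and we fix $s$, $\chi$ and the evaluation key. We say that $c\in\Z_P^{D+1}$ \emph{encodes} $\mu\in\Z_P$ if $\ph c\in\mu+\{0,\dots,3D-1\}$.

\subsection{Encoding functions of the secret}

\begin{lemma}\label{lem:sampler}
For every modulus $2\le P\le D^4$ and every $\mu\in\Z_P$, there is a distribution $\Enc_P(\mu)$ on $\Z_P^{D+1}$ with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item A sample $c$ always encodes $\mu$, and $(c_1,\dots,c_D)$ is uniform.
\item Given a Boolean circuit $\mathcal C:\{0,1\}^D\to\Z_P$, one can sample within distance $2^{-4D}$ of $\Enc_P(\mathcal C(s))$ in time polynomial in $D$ and $|\mathcal C|$, using only the evaluation key and fresh encryptions of zero.
\end{enumerate}
\end{lemma}

The distribution $\Enc_P(\mu)$ may depend on $s$, $\chi$ and the evaluation key. It does not depend on the circuit used to compute $\mu$.

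\paragraph{Step 1: Applying a function to a phase.}
For $c\in\Z_q^{D+1}$ with binary expansions $c_j=\sum_bc_{j,b}2^b$, put $\mathrm{Mul}_i(c)=\sum_{j,b}c_{j,b}\,\mathsf{ek}_{i,j,b}$. Its phase is within $\eta=D(D+1)\lceil\log_2q\rceil$ of $s_i\ph c$. Given $h:\Z_q\to\Z_q$ and $c$, define for all $x\in\Z_q$ and $i=D,\dots,1$
\[
v_{D,x}=(h(x),0,\dots,0),\qquad v_{i-1,x}=v_{i,x}+\mathrm{Mul}_i(v_{i,x+c_i}-v_{i,x}).
\]
The phase of $v_{i-1,x}$ is within $\eta$ of that of $v_{i,x+s_ic_i}$. Hence the phase of $v_{0,c_0}$ is within $D\eta\le D^4$ of $h(\ph c)$. We call this operation a \emph{lookup}. It takes polynomial time because $q=D^{10}$.

\paragraph{Step 2: Evaluating the circuit.}
Represent a bit $\beta$ by a vector whose phase is within $D^4$ of $\beta\lfloor q/4\rfloor$. The input $s_i$ is represented by $\lfloor q/4\rfloor$ times the $i$th unit vector. A NAND gate is evaluated by an addition followed by a lookup.

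For $\mu\in\{0,\dots,P-1\}$ put $\hat\mu=\lfloor\mu q/P\rfloor$. These points are at least $D^6$ apart in $\Z_q$. Let $B_\mu$ be the set of vectors whose phase is within $D^5$ of $\hat\mu$. Suppose $\mathcal C(s)=\mu=\sum_b\mu_b2^b$. A lookup turns the representation of $\mu_b$ into a vector with phase within $D^4$ of $\mu_b\lfloor2^bq/P\rfloor$. The sum of these $O(\log D)$ vectors lies in $B_\mu$.

\paragraph{Step 3: Forgetting the circuit.}
Following \citet{ducas}, define a \emph{wash} by three operations. Apply the lookup that rounds to the nearest point $\hat\nu$, add a fresh encryption of zero, and add a uniform integer from $[-2D^4,2D^4]$ to coordinate $0$.

A wash maps $B_\mu$ into itself. Coordinates $1,\dots,D$ of its output are uniform and independent of the output's phase, and together with that phase they determine the output. The input affects the phase only through a shift of size at most $D^4$. So the output distributions for any two inputs in $B_\mu$ are within distance $2D^4/(4D^4+1)<1/2$. Coupling the washes one at a time, the distance after $4D$ washes is at most $2^{-4D}$.

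\paragraph{Step 4: Changing the modulus.}
For $c\in B_\mu$ with $c_j\in\{0,\dots,q-1\}$, put $c'_j=\lfloor(Pc_j+u_j)/q\rfloor$, where the $u_j$ are independent and uniform in $\{0,\dots,P-1\}$. If $c_j$ is uniform, then $Pc_j+u_j$ is uniform in $\{0,\dots,Pq-1\}$, so $c'_j$ is uniform in $\Z_P$. We have $|c'_j-Pc_j/q|<1$ and $(P/q)(D^5+1)<1$. Therefore $\ph{c'}-\mu$ is congruent modulo $P$ to an integer of absolute value at most $D+1$. After adding $D+1$ to $c'_0$, the vector encodes $\mu$.

Define $\Enc_P(\mu)$ by applying $4D$ washes and this last step to $(\hat\mu,0,\dots,0)$. This gives (a). Starting instead from the vector of Step~2 gives (b). \qed

\subsection{Cancelling the noise on one token}

\begin{lemma}\label{lem:six}
For every integer $A\ge2$, there are pairwise coprime integers $p_1,\dots,p_6$ with $p_1>A^2$ and product $P\in[A^{10},2^{20}A^{10}]$ such that the following holds. For every $w\ge64A^2$, there are permutations $\gamma_j,\pi_j$ of $\{0,\dots,w-1\}$ with $\gamma_j^{p_j}=\id$, where $\gamma_1$ is the cycle $(0\ 1\ \cdots\ p_1-1)$, such that
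\[
\pi_6\gamma_6^e\cdots\pi_2\gamma_2^e\,\pi_1\gamma_1^e(0)=w-1\qquad\text{for all integers }0\le e<A^3.
\]
These objects can be computed in time polynomial in $w$.
\end{lemma}

\paragraph{Step 1: Choosing the moduli.}
By Bertrand's postulate, choose primes $p_4\in(A,2A)$ and $p_5\in(2A,4A)$. Both are odd. Put $Q=p_4p_5+2$, so that $A^2<Q\le8A^2$. Set $p_1=Q$ and $p_6=Q-1$, and choose primes $p_2\in(2Q,4Q)$ and $p_3\in(4Q,8Q)$. The six numbers are pairwise coprime, each is at most $64A^2$, and $A^{10}\le P\le32Q^5\le2^{20}A^{10}$.

\paragraph{Step 2: Choosing what the token remembers.}
Let $J=\{0,\dots,AQ-1\}$, which contains every $e$ in the lemma. Define functions $a,b,u,t$ of $e\in J$ by
\[
e=aQ+b\ \text{ with }0\le b<Q,\qquad u=a+b,\qquad t=e\bmod(Q-1).
\]
We have $u\equiv t\pmod{Q-1}$ and $0\le u\le Q+A-2$. Hence $u\in\{t,t+Q-1\}$, and $u=t$ whenever $t\ge A$. Call $e$ \emph{exceptional} if $t<A$. Either of $u$ and $t$ determines whether $e$ is exceptional. Put $\kappa(e)=(1,e)$ for exceptional $e$, and $\kappa(e)=(0,t)$ otherwise.

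For functions $f,g$ on $J$, write $f\sim_pg$ if there are a set $Y$ with $|Y|\le64A^2$, a permutation $\gamma$ of $Y$ with $\gamma^p=\id$, and injections $\iota:f(J)\to Y$ and $\iota':g(J)\to Y$ such that
\[
\gamma^e\bigl(\iota(f(e))\bigr)=\iota'(g(e))\qquad\text{for all }e\in J.
\]
Replacing $\gamma$ by $\gamma^{-1}$ shows that this relation is symmetric. Writing $0$ for the constant function, we claim that
\begin{equation}\label{eq:chain}
0\ \sim_{p_1}\ b\ \sim_{p_2}\ a\ \sim_{p_3}\ u\ \sim_{p_4}\ \kappa\ \sim_{p_5}\ t\ \sim_{p_6}\ 0.
\end{equation}

\paragraph{Step 3: Verifying the six links.}
For four of them, take $Y=\Z_p$, let $\gamma$ add $1$, let $\iota'$ be reduction modulo $p$, and choose $\iota$ as follows.
\begin{center}
\begin{tabular}{ccccl}
\toprule
$p$&$f$&$g$&$\iota(f)$&Identity used\\
\midrule
$p_1$&$0$&$b$&$0$&$e\equiv b\pmod Q$\\
$p_2$&$a$&$b$&$-aQ$&$e-aQ=b$\\
$p_3$&$a$&$u$&$-a(Q-1)$&$e-a(Q-1)=u$\\
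$p_6$&$0$&$t$&$0$&$e\equiv t\pmod{Q-1}$\\
\bottomrule
\end{tabular}
\end{center}
In each row $0\le g<p$, so $\iota'$ is injective. In the middle rows $p$ is a prime larger than $Q$ and $0\le a<A$, so $\iota$ is injective.

The remaining links are $f\sim_p\kappa$ for $(f,p)=(u,p_4)$ and $(f,p)=(t,p_5)$. Let $Y$ have a fixed point $v$ for each value $v$ that $f$ takes on non-exceptional $e$. Let it also have a cycle $\{v\}\times\Z_p$ for each value $v$ that $f$ takes on exceptional $e$. Put $\iota(v)=v$ and $\iota(v)=(v,0)$ respectively.

For non-exceptional $e$, the point $\gamma^e(\iota(f(e)))$ is $t$. For exceptional $e$ it is $(f(e),e\bmod p)$. This pair determines $e$ modulo $(Q-1)p\ge(Q-1)(A+1)\ge AQ$, so it determines $e$. Thus $\gamma^e(\iota(f(e)))$ is an injective function of $\kappa(e)$, which we take as $\iota'$. There are at most $2A$ cycles when $f=u$ and at most $A$ when $f=t$. In both cases $|Y|\le Q+4A^2\le64A^2$. This proves \eqref{eq:chain}.

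\paragraph{Step 4: Joining the links.}
Let $(Y_j,\gamma_j,\iota_j,\iota'_j)$ witness the $j$th link of \eqref{eq:chain}, read from left to right. Identify each $Y_j$ with a subset of $\{0,\dots,w-1\}$, using the natural identification for $Y_1=\Z_Q$, and extend $\gamma_j$ by the identity. For $j<6$, let $\pi_j$ be any permutation extending $\iota_{j+1}\circ(\iota'_j)^{-1}$. After $\gamma_j^e$ acts, the token that started at $0$ is at the image under $\iota'_j$ of the function on the right of the $j$th link. For $j=6$ this point does not depend on $e$, and we let $\pi_6$ send it to $w-1$. \qed

\subsection{Routing a few tokens}

From now on $P$ is the product from Lemma~\ref{lem:six} for $A=\lfloor\sqrt n/12\rfloor$, and $\ell=\lceil n^{1/4}\rceil$. For large $n$,
\begin{equation}\label{eq:params}
64A^2\le n/2,\qquad 3D\le A^3,\qquad 3Dn<P\le D^4,\qquad \ell<p_1.
\end{equation}
Partition $\{0,\dots,D\}$ into sets $I_1,\dots,I_\ell$, each of size at most $n^{5/4}$.

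A \emph{slot} is a finite set of \emph{fillings}, together with a map that assigns a permutation $\psi(v,s)$ to each filling $v$ and secret $s$. We call this permutation the slot's \emph{value}. All our maps $\psi$ are computable in time polynomial in $n$. In a sequence of slots, the first acts first. If $\gamma^p=\id$ and $c\in\Z_p^{D+1}$, then
\begin{equation}\label{eq:chunks}
\gamma^{\ph c}=\prod_{i=1}^{\ell}\gamma^{\langle c_{I_i},s_{I_i}\rangle}.
\end{equation}
So $\gamma^{\ph c}$ is the product of $\ell$ slots with fillings $c_{I_i}\in\Z_p^{I_i}$.

\begin{lemma}\label{lem:route}
Let $k\le n/3$ and $Z=\{n-2-k,\dots,n-3\}$. There is a sequence of $7k\ell$ slots with values in $\Alt(n)$, called a \emph{router}, with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item Each slot has at most $P^{n^{5/4}}$ fillings. Joint fillings of the slots correspond bijectively to tuples $(c^1,\dots,c^{2k})$ of vectors in $\Z_P^{D+1}$.
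\item There are polynomial-time functions $\mu_j(s,\pi,c^1,\dots,c^{j-1})\in\Z_P$, defined for all permutations $\pi$ of $Z$ and all vectors, such that if every $c^j$ encodes $\mu_j$, then the product of the slots agrees with $\pi$ on $Z$.
\end{enumerate}
\end{lemma}

\paragraph{Step 1: Moving a token approximately.}
Let $X=\{0,\dots,w-1\}$ with $n/2\le w\le n-2$, and suppose a token is at $z\in X$. Use $\ell$ slots filled with the parts of a vector $c\in\Z_P^{D+1}$. The $i$th slot rotates $X$ by $\lfloor wx_i/P\rfloor$, where $x_i=\langle c_{I_i},s_{I_i}\rangle\in\{0,\dots,P-1\}$. The total rotation is congruent modulo $w$ to $w\ph c/P-\xi$ for some $0\le\xi<\ell$.

Suppose $c$ encodes $\mu=\lceil P(\ell-z)/w\rceil\bmod P$. Then $w\ph c/P$ lies in $\ell-z+[0,3Dw/P)$ modulo $w$, and $3Dw/P<1$ by \eqref{eq:params}. So the token arrives at a point $z'\in\{1,\dots,\ell\}$, and in particular $z'<p_1$.

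\paragraph{Step 2: Moving it exactly.}
Take a second vector $c'\in\Z_P^{D+1}$ with phase $\phi$. By \eqref{eq:chunks}, the permutation $\pi_6\gamma_6^\phi\cdots\pi_1\gamma_1^\phi$ of $X$ is the product of $6\ell$ slots. The $j$th group of $\ell$ slots is filled with $c'\bmod p_j$, and $\pi_j$ is absorbed into its last slot. By the Chinese remainder theorem, joint fillings correspond bijectively to vectors $c'$.

Let $\mu'$ be congruent to $-z'$ modulo $p_1$ and to $0$ modulo $p_2,\dots,p_6$. If $z'<p_1$ and $\phi=\mu'+e$ with $0\le e<3D$, then $\gamma_1^\phi(z')=\gamma_1^e(0)$, and $\gamma_j^\phi=\gamma_j^e$ for $j\ge2$. By Lemma~\ref{lem:six}, the token arrives at $w-1$. All $7\ell$ slots fix the points outside $X$.

\paragraph{Step 3: Repeating for each token.}
Apply Steps~1 and~2 for $w=n-2,n-3,\dots,n-1-k$, each time to the token that started at $\pi^{-1}(w-1)$. The earlier tokens occupy $w,\dots,n-3$. So the current token lies in $X$, and the earlier ones never move again. The positions $z$ and $z'$ are computable from $s$, $\pi$ and the preceding vectors. The formulas for $\mu$ and $\mu'$ therefore define the functions $\mu_j$, and they make sense for arbitrary preceding vectors.

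Finally, whenever the value of a slot is odd, multiply it by the transposition of $n-2$ and $n-1$. This makes all values even and does not affect the other points. \qed

\subsection{Decoding a bit on all tokens}

The next lemma gives an identity between whole permutations, but it reads the same residues repeatedly.

\begin{lemma}\label{lem:decode}
There are an even modulus $P'\le D^4$, a set $Z$ of size $k=O(\log^2n)$, a $3$-cycle $\tau$ of $Z$, and a length $H=O(\log n)$ with the following property. For each $h\in[H]$ there are a prime $p'_h\mid P'$ and permutations $\delta_h,\rho_h$ of $Z$, with $\delta_h$ even and $\delta_h^{p'_h}=\id$, such that
\[
\rho_H\delta_H^\phi\cdots\rho_1\delta_1^\phi=\tau^\beta\qquad\text{whenever }\beta\in\{0,1\}\text{ and }\phi\in\beta P'/2+\{0,\dots,3D-1\}.
\]
\end{lemma}

\paragraph{Step 1: Approximating the phase.}
Let $P'$ be the product of the first $r$ primes, with $r$ minimal such that $P'\ge24D$. By Chebyshev's estimate, $r$ and the largest of these primes, $p^*$, are $O(\log D)$. Thus $P'\le24Dp^*\le D^4$. Choose integers $u_p$ with $\sum_pu_p/p\equiv1/P'\pmod1$, where $p$ ranges over these primes. Put
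\[
Z=\bigl(\Z_{8r}\times\{0,\dots,p^*-1\}\times\{0,1\}\bigr)\cup\{*\},
\]
and call the three coordinates the counter, the register and the flag.

Let $\mathrm{inc}_p$ add $1$ modulo $p$ to the register if the register is below $p$, and do nothing otherwise. It has $16r$ cycles of length $p$, so it is even. Let $\mathrm{add}_p$ add $\lfloor8ru_px/p\rfloor$ to the counter, where $x$ is the register. Both fix $*$. The permutation
\[
U=\prod_p\mathrm{inc}_p^{-\phi}\,\mathrm{add}_p\,\mathrm{inc}_p^{\phi}
\]
sends $(0,0,f)$ to $(z,0,f)$, where $z\equiv8r\phi/P'-\xi\pmod{8r}$ for some $0\le\xi<r$. Since $8r\cdot3D/P'\le r$, we have $z\in4r\beta+(-r,r)$ modulo $8r$.

\paragraph{Step 2: Taking a commutator.}
Let $\mathrm{flip}$ fix $*$ and toggle the flag exactly when the counter lies in $(3r,5r)$. Then $G=U^{-1}\,\mathrm{flip}\,U$ is an involution that fixes $*$ and sends $(0,0,0)$ to $(0,0,\beta)$. Let $t_f$ be the transposition of $(0,0,f)$ and $*$. Then $Gt_0G=t_\beta$, so $t_0Gt_0G=\tau^\beta$ for the $3$-cycle $\tau=t_0t_1$. Written out, $t_0Gt_0G$ has the required form with $H=8r$. \qed

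\subsection{The switch}\label{app:switch}

Identify the set $Z$ of Lemma~\ref{lem:decode} with that of Lemma~\ref{lem:route}, and extend permutations of $Z$ by the identity. The \emph{switch} is the following sequence of slots. The first slot is filled with an element $g\in\Alt(n)$ and has value $g$. Then, for $h=1,\dots,H$, there is a \emph{reader} followed by a router. Reader $h$ consists of $\ell$ slots that are filled with a vector $c\in\Z_{p'_h}^{D+1}$ and have product $\delta_h^{\ph c}$, as in \eqref{eq:chunks}.

All values are even. The number $R$ of slots, and the largest number $V$ of fillings of a slot, satisfy
\begin{equation}\label{eq:size}
R=1+H(\ell+7k\ell)=O(n^{1/4}\log^3n),\qquad \log V=O(n^{5/4}\log n).
\end{equation}
We fill the switch in two stages.

\textbf{Preparation with an offset $o\in\Z_P^{H\times2k}$.} Draw $g$ and \emph{pads} $d_h\in\Z_{p'_h}^{D+1}$ for $h\in[H]$, all independent and uniform. For each $h$ and for $j=1,\dots,2k$, draw
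\[
\tilde c^{\,h,j}\sim\Enc_P\Bigl(\mu_j\bigl(s,\ \rho_h\delta_h^{-\ph{d_h}},\ c^{h,1},\dots,c^{h,j-1}\bigr)\Bigr),\qquad c^{h,j}=\tilde c^{\,h,j}+(o_{h,j},0,\dots,0).
\]
Fill the first slot with $g$, and fill router $h$ with $(c^{h,1},\dots,c^{h,2k})$.

\textbf{Completion with a bit $\beta$.} Draw $c^*\sim\Enc_{P'}(\beta P'/2)$, and fill reader $h$ with $d_h+(c^*\bmod p'_h)$.

\begin{lemma}\label{lem:switch}
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item If $o$ is uniform, and $\beta$ is independent of $o$ and of the preparation, then the fillings of the $R$ slots are independent and uniform.
\item If $o=0$, then the product of the slots is $\Theta\tau^\beta g$, where $\Theta$ depends only on $s$ and the fillings of the routers.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Condition on $g$, the pads, $c^*$ and the preceding router vectors. Coordinates $1,\dots,D$ of $\tilde c^{\,h,j}$ are uniform by Lemma~\ref{lem:sampler}(a), and $o_{h,j}$ is independent and uniform. Hence $c^{h,j}$ is uniform. The router fillings are therefore uniform and independent of $(g,d_1,\dots,d_H,c^*)$. Moreover, $(g,d_1,\dots,d_H)$ is uniform and independent of $c^*$, so it stays uniform when the pads are translated by $c^*$.

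(b) By Lemmas~\ref{lem:sampler}(a) and~\ref{lem:route}, router $h$ preserves $Z$ and acts on it as $\rho_h\delta_h^{-\ph{d_h}}$. Put $\phi=\ph{c^*}$. Reader $h$ has product $\delta_h^{\ph{d_h}+\phi}$, so the pair acts on $Z$ as $\rho_h\delta_h^\phi$. By Lemma~\ref{lem:decode}, the $H$ pairs together act on $Z$ as $\tau^\beta$. Outside $Z$ the readers act trivially. Take $\Theta$ to be the identity on $Z$ and the product of the routers elsewhere.
\end{proof}

\subsection{Many switches reach a uniform table}

The last lemma is a random subproduct estimate in the spirit of \citet{erdos}. Its proof uses the comparison method of \citet{diaconis}.

\begin{lemma}\label{lem:mix}
Fix $\omega_0,\dots,\omega_M\in\Sym(n)$. Let $g_1,\dots,g_M$ be independent and uniform in $\Alt(n)$, and put
\begin{equation}\label{eq:phi}
\Phi(\beta)=\omega_M\tau^{\beta_M}g_M\cdots\omega_1\tau^{\beta_1}g_1\,\omega_0\qquad\text{for }\beta\in\{0,1\}^M.
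\end{equation}
Consider the distance between the law of $\Phi(\beta)$, for uniform $\beta$, and the uniform distribution on permutations of the same sign. Its expectation over $g_1,\dots,g_M$ is at most $\sqrt{n!}\,e^{-M/(4n^2)}$.
\end{lemma}
\begin{proof}
Let permutations act on real functions on $\Sym(n)$ by left translation, which preserves the Euclidean norm. Given the $g_i$, let $f_j$ be the law of the partial product ending with $\omega_j$, minus the uniform distribution on its coset of $\Alt(n)$. Then $\|f_0\|\le1$ and $f_j=\frac12\omega_j(1+\tau)g_jf_{j-1}$. By the parallelogram law,
\[
\|f_j\|^2=\|f_{j-1}\|^2-\tfrac14\|f_{j-1}-\tau'f_{j-1}\|^2,\qquad\text{where }\tau'=g_j^{-1}\tau g_j.
\]
For $n\ge5$, $\tau'$ is a uniform $3$-cycle, and it is independent of $f_{j-1}$.

Fix $f=f_{j-1}$, and let $h$ be uniform in $\Alt(n)$. Since $\E\,hf=0$, we have $\E\|f-hf\|^2=2\|f\|^2$. Write $h$ as a product of at most $n$ $3$-cycles, and conjugate this product by an independent uniform permutation. The product remains uniform in $\Alt(n)$, and each factor becomes a uniform $3$-cycle. The triangle and Cauchy--Schwarz inequalities now give $2\|f\|^2\le n^2\,\E\|f-\tau'f\|^2$.

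It follows that $\E\|f_M\|^2\le(1-1/(2n^2))^M$. The distance is at most $\sqrt{n!}\,\|f_M\|$, and Jensen's inequality finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\mathcal V_j$ and $\psi_j$ be the filling set and the map of slot $j\in[R]$ of the switch.

\paragraph{Step 1: Hiding the secret in a uniform library.}
Give each non-identity entry of each pool an independent \emph{descriptor} $(j,v,\sigma)$. Here $j$ is uniform in $[R]$, $v$ is uniform in $\mathcal V_j$, and $\sigma$ is independent and uniform in $\Sym(n)$. Define the entry to be $\sigma\circ\psi_j(v,s)$. Because of the factors $\sigma$, this is exactly a random library. The reduction knows the descriptors. It also knows the sign of each entry, since $\psi_j$ takes even values.

In a given pool, the number of entries with descriptor $(j,v,\id)$ is binomial with mean $\lambda_j=N/(R\,n!\,|\mathcal V_j|)$. By \eqref{eq:size} and the lower bound on $N$, we have $\lambda_j\ge e^n$. By a Chernoff bound and $L\le2^D$, all these counts are at least $\lambda_j/2$, except with probability $LRV\exp(-e^n/8)\le2^{-4D}$. If some count is smaller, the reduction outputs an arbitrary data set. Otherwise we fix the descriptors for Steps~2--4.

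In every pool, and for every $j$ and $v$, \emph{mark} exactly $\lceil\lambda_j/2\rceil$ entries with descriptor $(j,v,\id)$. We say that these entries are marked for slot $j$ and carry $v$. A uniform entry of a pool is marked for slot $j$ with probability at least $1/(4R\,n!)$. Conditional on this event, the filling that it carries is exactly uniform.

\paragraph{Step 2: Resampling a uniform task.}
Divide the first $WR$ positions into $W=\lfloor L/R\rfloor$ consecutive windows of length $R$. A window of a task is \emph{eligible} if, for every $j$, its $j$th entry is marked for slot $j$. The product of its entries is then the product of the switch with the fillings that they carry. Consider the following process, which uses $s$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item Draw a uniform task.
\item For each eligible window, independently prepare a switch with a uniform offset and complete it with a uniform bit.
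\item Replace each entry of each eligible window by a uniformly chosen entry of the same pool that is marked for the same slot and carries the new filling.
\item Output the resulting task and its table.
\end{enumerate}
Condition on the set of eligible windows and on all entries outside them. In a uniform task, the remaining entries are independent and uniform among those marked for their slots. By Lemma~\ref{lem:switch}(a), the replacements have the same distribution. So the process outputs exactly a real sample. Marked entries are even, so the sign of the table is known after (i).

Call an eligible window \emph{live} if its offset is $0$. Windows are live independently, each with probability at least
\[
(4R\,n!)^{-R}\,P^{-2kH}=\exp\bigl(-O(n^{5/4}\log^4n)\bigr).
\]
By the lower bound on $L$, the number $M$ of live windows has mean at least $2n^4$. A Chernoff bound gives $\Pr[M<n^4]\le e^{-n^4/4}$.

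\paragraph{Step 3: Drawing the table first.}
Postpone the completion of the live windows. Let $\mathcal H$ record everything else drawn in (i) and (ii): the initial task, all offsets and preparations, and the completions of the windows that are not live. Given $\mathcal H$, the vector $\beta\in\{0,1\}^M$ of postponed bits is uniform.

By Lemma~\ref{lem:switch}(b), the final table equals $\Phi(\beta)$ for a map $\Phi$ of the form \eqref{eq:phi} that is determined by $s$ and $\mathcal H$. The $g_i$ are the first fillings of the live windows. The $\omega_i$ collect the permutations $\Theta$ and the entries outside the live windows. In particular, the table does not depend on the noise in the postponed completions or on the choices in (iii).

Given the rest of $\mathcal H$, the $\omega_i$ are fixed and the $g_i$ are independent and uniform. By Lemma~\ref{lem:mix}, the expected distance between the law of the table given $\mathcal H$ and the uniform distribution on permutations of the known sign is at most
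\[
e^{-n^4/4}+\sqrt{n!}\,e^{-n^2/4}\le2^{-4D}.
\]

Drawing a uniform $\beta$ is the same as drawing $y$ from the law of $\Phi(\beta)$ and then drawing $\beta$ uniformly from $\Phi^{-1}(y)$. We make two changes to this description.
\begin{itemize}[leftmargin=16pt,itemsep=1pt,topsep=2pt]
\item Draw $y$ uniformly among the permutations of the known sign.
\item Draw $u$ uniformly from $\{0,\dots,2^{W+4D}-1\}$, and let $\beta$ be the element of $\Phi^{-1}(y)$ with lexicographic rank $u\bmod|\Phi^{-1}(y)|$, counting from zero. If this set is empty, let $\beta=0$.
\end{itemize}
Then complete the live windows with $\beta$, perform (iii), and output the task together with $y$. The first change costs at most $2^{-4D}$ in distance, by the bound above. So does the second, because $|\Phi^{-1}(y)|\le2^W$.

\paragraph{Step 4: Running the process without the secret.}
The modified process uses $s$ only to sample from the distributions $\Enc_P(\cdot)$ and $\Enc_{P'}(\cdot)$. It does so at most $W(2kH+1)\le L$ times per sample. We check that each argument is computed from $s$ by a circuit that the reduction can build from the values it has already drawn.

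For the preparations, this follows from Lemma~\ref{lem:route}. For the completions, the circuit has $\mathcal H$, $y$, $u$ and the relevant descriptors built in. It first computes $\omega_0,\dots,\omega_M$ from $s$. Next, for each $i$ and each permutation, it counts the settings of $\beta_{i+1},\dots,\beta_M$ for which the last $M-i$ groups of factors in \eqref{eq:phi} have that product. Dynamic programming finds these $(M+1)\,n!$ integers, each of at most $W+1$ bits. The counts determine the element of $\Phi^{-1}(y)$ of any given rank, one bit at a time. The circuit has size polynomial in $L$ and $n!$, and $n!\le N$. All live windows use the same $y$ and $u$, so their bits belong to the same vector $\beta$.

We now replace each of these draws, in order, by the sampler of Lemma~\ref{lem:sampler}(b). This produces $m$ samples in time $T^{O(1)}$, using only the evaluation key and encryptions of zero. Including the failure event of Step~1, the library and the samples are jointly within distance
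\[
\bigl(1+m(L+2)\bigr)\,2^{-4D}\le4T^2\,2^{-4D}\le\frac1{8T}
\]
of a random library with its real data set. The last inequality uses $T\le2^D$.

\paragraph{Step 5: Reading off the secret.}
Fix $i\in[D]$. For each sample, draw two independent uniform permutations $y$ and $y'$ of the known sign. Let the completion circuits aim for $y$ if $s_i=1$ and for $y'$ if $s_i=0$. In both cases, output $y$ as the table.

If $s_i=1$, the resulting data set is within $1/(8T)$ of real data. If $s_i=0$, the library and the tasks are generated as in Step~4 with $y'$ in place of $y$. Given them, the reported tables are independent and uniform with the correct signs. The data set is then within $1/(8T)$ of scrambled data.

Run the distinguisher on $O(T^2\log D)$ such data sets, each generated with new descriptors and new encryptions of zero. Since $s$ and the evaluation key are fixed, these runs are independent. Run it equally often on real and on scrambled data, both of which the reduction can generate by itself. By Hoeffding's inequality, with probability at least $0.9$, all $D+2$ acceptance probabilities are estimated to within $1/(8T)$.

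In that event, the estimate for index $i$ is within $3/(8T)$ of the estimate for the matching kind of data, and at least $5/(8T)$ from the estimate for the other kind. This determines $s_i$ for every $i$. The total running time is $T^{O(1)}$. \qed

\end{document}
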